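# Documents or Pairs? The Sample Complexity of Feature Selection for Learning to Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— A training set for ranking has two natural sizes: the number $N$ of documents and the larger number $p$ of dependent pairs formed from them. We determine which of them governs feature selection. Suppose that lists are sorted by a linear score that uses $k$ of $d$ log-concave features, with Thurstone or Plackett–Luce noise of level $\sigma\le1$, and let $K=k\log(ed/k)$. For isotropic features we find the sample complexity up to absolute constants, jointly in $k$, $d$, the list length, the noise level, and the accuracy. The upper bound holds for every covariance. Once $N$ exceeds a constant multiple of $K$, the minimax misranking error has order $K/p+\sqrt{\sigma K/p}+\sigma\sqrt{K/N}$. In particular, one noiseless list of $m$ documents gives error of order $K/m^2$. We also prove: 1) a generalization bound of order $K/p$ that does not assume independent pairs, and 2) that one convex pairwise program attains the minimax rate for well-conditioned Gaussian features, without knowing the noise law.**

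***Index Terms*— Feature selection, generalization bound, learning to rank, minimax rate, Plackett–Luce model.**

## I. Introduction

PAIRWISE learning to rank turns a judged list of $m$ documents into $m(m-1)/2$ training examples. With $n$ queries, the learner receives $N=nm$ documents and $p=nm(m-1)/2$ pairs. For long lists these numbers are far apart, and it matters which one is the sample size.

Lai *et al.* [1] proposed FSMRank, which selects features and fits a ranker in one step by penalizing a pairwise squared hinge loss. They bounded the generalization gap of their objective by $O(d^{3/2}/\sqrt p)$, assuming that the pairs are independent. Pairs from the same list are dependent, however, and the analyses that respect this give rates no faster than $1/N$.

Three questions remain. How much data does feature selection for ranking need? Do the additional pairs carry information? Can a convex pairwise method extract as much as the best listwise method?

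We answer them in the linear random utility model. With $K=k\log(ed/k)$, the number of documents needed for misranking error $\epsilon$ has order

$$N^*=k+\frac{K}{\log(1+\Gamma)},\qquad \Gamma=\min\Big\{m\epsilon,\ \frac{m\epsilon^2}{\sigma},\ \frac{\epsilon^2}{\sigma^2}\Big\}. \tag{1}$$

When $N$ exceeds a constant multiple of $K$, this says that the minimax error has order

$$\epsilon^*=\frac Kp+\sqrt{\frac{\sigma K}{p}}+\sigma\sqrt{\frac KN}. \tag{2}$$

The first two terms are the rate for $p$ independent comparisons. The last is the rate for regression on $N$ numerical labels. Ranked lists are therefore worth as much as the weaker of these two data sets. A convex program close to FSMRank attains (2) for well-conditioned Gaussian features.

Section II reviews earlier work. Section III gives the model, the algorithm, and the theorems. Section IV draws consequences, and Section V concludes. The proofs of the theorems are in the appendices.

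## II. Related Work

### A. Statistical Analysis of Learning to Rank

Clémençon *et al.* [2] treated the pairwise risk as a $U$-statistic and obtained rates between $N^{-1/2}$ and $N^{-1}$. Rejchel [3] studied its $\ell_1$-penalized version. Query-level and two-layer bounds appear in [4] and [5]. These results assume less about the data than ours do.

For linear scores, the maximum rank correlation estimator is $\sqrt N$-consistent at fixed noise [6]. The Plackett–Luce bounds of [7] and [8] deteriorate exponentially with the range of the scores, which corresponds to $1/\sigma$ here. High-dimensional covariate-assisted ranking is studied in [9].

The closest antecedent of the $m^{-2}$ rate comes from source coding. Nguyen *et al.* [10] encoded a vector by the order of $m$ frame coefficients and observed a squared error of order $m^{-4}$ in simulations.

### B. Feature Selection From Comparisons

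Geng *et al.* [11] select features by importance and similarity before training. Joint methods include [1] and [12].

For $m=2$, our problem is that of learning a halfspace. Balcan and Long [13] obtained the optimal noiseless rate for log-concave features without sparsity. The dependence on the noise level was studied in [14]–[16]. For sparse vectors and Gaussian features, iterative hard thresholding is optimal up to logarithmic factors [17].

Our results differ from these in two ways: 1) they cover every list length, with dependent comparisons, and 2) the upper and lower bounds match without logarithmic gaps, for every isotropic log-concave law. We know of no earlier result of this kind for long lists.

Several tools are borrowed. The linear normalization in our program is due to Plan and Vershynin [18]. We also use Mendelson's small-ball method [19], Hoeffding's averaging over matchings [20], the usual cone argument for the Lasso, and estimation over nets in the manner of Le Cam and Birgé [21].

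## III. Our Method

### A. Problem Formulation

There are $n\ge1$ lists of $m\ge2$ documents, so $Nm/4\le p\le Nm/2$. The feature vectors $x_1,\dots,x_N\in\mathbb R^d$ are i.i.d., with a centered log-concave density and covariance $\Sigma$. They are the rows of a matrix $X$. We write $\|w\|=(w^T\Sigma w)^{1/2}$, and $\|\cdot\|_1,\|\cdot\|_2$ for the usual norms.

The unknown ranker $w^*$ has $\|w^*\|=1$ and at most $k$ nonzero entries, where $2\le k<d$. Document $i$ has true score $s_i$ and judged score $y_i$, given by

$$s_i=\langle w^*,x_i\rangle,\qquad y_i=s_i+\sigma\xi_i,\qquad 0\le\sigma\le1 .$$

The $\xi_i$ are i.i.d., independent of $X$, and satisfy $\mathbb E\xi_i^4\le25$. Standard Gaussian noise gives the Thurstone model, and standard Gumbel noise gives the Plackett–Luce model.

The learner sees only $X$ and the order within each list. Equivalently, it sees the set $P$ of the $p$ pairs $(i,j)$ that share a list and have $y_i>y_j$. With $x,x'$ two fresh documents, the misranking error and the training error of $w$ are

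$$\mathrm{err}(w)=\mathbb P\big(\langle w,x-x'\rangle\langle w^*,x-x'\rangle\le0\big),\qquad \widehat{\mathrm{err}}(w)=\frac1p\sum_{(i,j)\in P}\mathbf 1\{\langle w,x_i-x_j\rangle\le0\}.$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We also put

$$M(h)=\min\{N,hp\}.$$

This is the order of the number of disjoint pairs whose true scores differ by at most $h$. It acts as the sample size at resolution $h$.

### B. Importance Measure and Optimization Formulation

We measure the importance of the features by

$$a=\frac1p\sum_{(i,j)\in P}(x_i-x_j)=\frac1N\sum_{i=1}^N\rho_ix_i. \tag{3}$$

Here $\rho_i=2(2l-m-1)/(m-1)\in[-2,2]$ if document $i$ is $l$th from the bottom of its list. Thus $a$ records the covariance of each feature with the ranks. For a margin $\tau>0$, we solve

$$\min_{w:\ \langle a,w\rangle=1}F(w)+\lambda\|w\|_1,\qquad F(w)=\frac1{2\tau p}\sum_{(i,j)\in P}\big(\tau-\langle w,x_i-x_j\rangle\big)_+^2 . \tag{4}$$

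The loss is that of FSMRank, but importance enters through a constraint instead of through penalty weights. The constraint prevents the penalty from shrinking $w$, which would widen the effective margin. We omit the similarity term of [1], for which that paper reports no significant gain.

### C. Algorithm

**Algorithm 1**

*Input:* $X$, $P$, $k$, $\tau$, $\lambda$.

1. Compute $a$ by (3).
2. Find a solution $\hat w$ of the convex quadratic program (4).
3. Return the vector $\hat w_k$ that keeps the $k$ entries of $\hat w$ of largest magnitude.

### D. Theoretical Analysis

Theorem 1 is a generalization bound in terms of the number of pairs. It places no condition on $\Sigma$, so the features may be arbitrarily redundant.

***Theorem 1:*** Let $N\ge CK$. With probability at least $0.99$ over $X$, every $k$-sparse $w$ satisfies

$$\mathrm{err}(w)\le C\Big(\widehat{\mathrm{err}}(w)+\widehat{\mathrm{err}}(w^*)+\frac Kp\Big).$$

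This holds simultaneously for all orientations of the training pairs, including adversarial ones.

Appendix I contains the proof. The next theorem analyzes Algorithm 1.

***Theorem 2:*** Suppose that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. There are $A$ and $C$, depending only on $\kappa$, with the following property. Let

$$\sigma\le\tau\le1,\qquad M(\tau)\ge CK,\qquad \lambda=A\tau\sqrt{\frac{K}{kM(\tau)}}.$$

Then, with probability at least $0.9$:

1. $\mathrm{err}(\hat w_k)\le C\tau$;
2. if the features are Gaussian, $\mathrm{err}(\hat w_k)\le C\tau\sqrt{K/M(\tau)}$.

In each case, $\hat w_k$ selects every feature $j$ for which $|w_j^*|$ exceeds the stated bound.

Appendix II contains the proof.

Our main result determines the sample complexity. Call a learner *$\epsilon$-accurate* if, for every $w^*$ in the model, its output has misranking error at most $\epsilon$ with probability at least $0.9$. For $\sigma=0$, read $\Gamma=m\epsilon$ in (1).

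***Theorem 3:*** Let the noise be standard Gaussian or standard Gumbel, and let $0<\epsilon\le c$.

1. For every log-concave feature law, if $N\ge CN^*$, then there is an $\epsilon$-accurate learner with $k$-sparse output. Besides the data, it uses only $k$, $\epsilon$, $\Sigma$, $\sigma$, and the noise law.
2. For every log-concave feature law with $\Sigma=I$, if an $\epsilon$-accurate learner exists, then $N\ge cN^*$. This holds even if the learner knows everything except $w^*$.

Appendix III contains the proof.

***Corollary 1:*** Under the noise models of Theorem 3, let $\Sigma=I$ and $N\ge CK$. The best attainable accuracy has order $\epsilon^*$, as defined in (2). Algorithm 1 with $\tau=\max\{\sigma,CK/p\}$ attains it for Gaussian features at every $\sigma\le1$. It attains it for all log-concave features when $\sigma=O(K/p)$.

*Proof:* Part 2 of Theorem 3 and $\log(1+\Gamma)\le\Gamma$ give $\Gamma\ge cK/N$. Hence $\epsilon$ is at least a constant times each term of (2). Conversely, if $\epsilon$ is a large multiple of $\epsilon^*$, then $\Gamma$ is at least a large multiple of $K/N$. Part 1 then applies because $\log(1+\Gamma)\ge\frac12\min\{\Gamma,1\}$. The last two claims follow by substituting $\tau$ in Theorem 2. ∎

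## IV. Consequences

*Remark 1 (When pairs count):* Let $N\ge CK$. The last term of (2) is dominated by the others exactly when $\sigma=O(1/m)$, that is, when the noise is at most the typical gap between adjacent documents. In this range, treating the pairs as independent gives the correct rate. For larger $\sigma$, the sample size is $N$, and the ranks are as useful as the numbers $y_i$ themselves. For a fixed budget of documents, longer lists therefore help until $m$ reaches order $1/\sigma$.

*Remark 2 (Very few documents):* Consider one noiseless list, a fixed $\epsilon$, and $d$ polynomial in $k$. By (1), $O(k)$ documents suffice. Independent comparisons require order $k\log(ed/k)$.

*Remark 3 (Joint and two-stage selection):* Lai *et al.* argued that selecting features before training can lose accuracy. The loss can be polynomial. Take standard Gaussian features, $\sigma=0$, and $w^*=(\sqrt{1-1/N},N^{-1/2},0,\dots,0)$.

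Here $\mathbb Ea$ is a bounded multiple of $w^*$, so Lemma 3 below gives $\mathbb Ea_2^2\le C/N$. By (3), the $a_j$ with $j\ge3$ are independent centered Gaussians of variance at least $1/N$. Hence, for $d\ge C$, with probability at least $0.9$, at least $cd$ irrelevant features have $|a_j|>|a_2|$.

A filter that keeps fewer than $cd$ features of highest importance then discards feature 2. Its error is at least $cN^{-1/2}$, whatever is trained afterward. For a single list this is $cm^{-1/2}$, while Algorithm 1 achieves $Cm^{-2}\log d$ once $m\ge C\log d$.

## V. Conclusion

We determined the sample complexity of sparse linear ranking for every list length and every noise level $\sigma\le1$. We also showed that a joint convex pairwise method attains it in the ranges given in Corollary 1.

The results concern fully ordered lists, and they do not cover a small number of relevance grades. Some condition on the features is needed: a feature present in a fraction $1/N$ of the documents can be missed altogether, at a cost of order $1/N$. Outside the ranges of Corollary 1, our optimal learners use exhaustive search, and efficient versions remain open. We report no experiments.

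## Appendix I
## Proof of Theorem 1

In all appendices, unit vectors, angles, and orthogonality refer to the inner product $u^T\Sigma v$. We write $\theta(w)$ for the angle between $w$ and $w^*$. A vector is decomposed as $\Delta=\alpha w^*+\Delta^\perp$, with $\Delta^\perp$ orthogonal to $w^*$.

There are constants $c_0\le1/4$ and $C_0$ such that every isotropic log-concave density $f$ on the plane satisfies

$$f\ge c_0\ \text{ on }[-2c_0,2c_0]^2,\qquad f(s,t)\le C_0e^{-c_0(|s|+|t|)}. \tag{I.1}$$

The lower bound and the boundedness of $f$ are in [22, Th. 5.14]. For the decay, note that $\{f\ge c_0/2\}$ is convex, contains a fixed square, and has bounded area. It therefore has bounded diameter, and log-concavity gives exponential decay outside it.

The bounds (I.1) apply to the projections of $x$, and of $(x-x')/\sqrt2$, on any two orthonormal vectors. In particular, projections on unit vectors have bounded densities and exponential tails. Two further consequences are used repeatedly.

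**(F1)** Integration over a double wedge gives $c\,\theta(w)\le\mathrm{err}(w)\le C\theta(w)$.

**(F2)** Condition on all true scores and noises. The documents remain independent. If $i\ne j$ and $|s_i|,|s_j|\le c_0$, then $\langle\Delta^\perp,x_j-x_i\rangle$ has subexponential norm at most $C\|\Delta^\perp\|$. It is at least $2c_0\|\Delta^\perp\|$ with probability at least an absolute constant $c_1>0$.

Let $\mathcal S$ be the set of $2k$-sparse vectors $u$ with $\|u\|\le1$. Let $\|\cdot\|_{\mathcal S}$ be the norm whose unit ball is the convex hull of $\mathcal S$, and let $\|v\|_*=\sup_{u\in\mathcal S}\langle u,v\rangle$ be its dual. Then $\|\Delta\|_{\mathcal S}\ge\|\Delta\|$, with equality for $2k$-sparse $\Delta$.

A $1/2$-net on each support reduces a supremum of a seminorm over $\mathcal S$ to a maximum over $e^{CK}$ points, up to a factor 2. Suppose that $z_1,\dots,z_J$ are independent and centered, and that $\langle u,z_l\rangle$ has subexponential norm at most $C$ for all $u\in\mathcal S$. Bernstein's inequality then gives

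$$\mathbb E\Big\|\sum_l z_l\Big\|_*\le C\big(\sqrt{JK}+K\big). \tag{I.2}$$

A *matching* is a set of disjoint pairs, each within one list. The first lemma shows that near ties are plentiful.

***Lemma 1:*** Let $0<h\le c_0$. With probability at least $1-e^{-cM(h)}$, the true scores determine edge-disjoint matchings of a common size $M'\ge cM(h)$, with at least $chp$ edges in total. Every edge $\{i,j\}$ has $|s_i|,|s_j|\le c_0$ and $|s_i-s_j|\le h$.

*Proof:* Place $b\ge c_0/h$ disjoint intervals of length $h$ in $[-c_0,c_0]$. Each has probability at least $4c_0^2h$. A *cell* consists of a list and an interval. The numbers of documents in the $nb$ cells are negatively associated, so the usual product and Chernoff bounds apply to monotone events of these numbers [23].

Call a cell *full* if it contains at least $2T$ documents. In each full cell, take a complete bipartite graph on $T+T$ documents and split it into $T$ perfect matchings. If $J$ cells are full, we obtain $T$ matchings of size $JT$. Fix a large constant $C_1$.

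If $mh\ge C_1$, take $T=\lfloor c_0^2mh\rfloor$. A cell fails to be full with probability at most $e^{-c_0^2mh/2}$. Thus

$$\mathbb P(J<nb/2)\le2^{nb}e^{-c_0^2mhnb/4}\le e^{-cN}.$$

Outside this event, $JT\ge cN$ and $JT^2\ge chp$.

If $mh<C_1$, take $T=1$. A cell is full with probability at least $c(mh)^2$, so $\mathbb EJ\ge chp$. Hence $J\ge chp$ except with probability $e^{-chp}$. ∎

The second lemma shows that every nearly sparse direction opposes many of these near ties.

***Lemma 2:*** There is $c_2\in(0,1)$ with the following property. Let $0<h\le c_0$ and $M=M(h)$. With probability at least $1-2e^{-cM}$, every $\Delta\ne0$ satisfying

$$\|\Delta\|_{\mathcal S}\le c_2\sqrt{M/K}\,\|\Delta^\perp\| \tag{I.3}$$

has at least $c_2hp$ pairs $(i,j)\in P$ with

$$|s_i-s_j|\le h,\qquad \langle\Delta^\perp,x_i-x_j\rangle\le-c_0\|\Delta^\perp\|.$$

*Proof:* We may assume $M\ge K$, since otherwise no $\Delta\neq0$ satisfies (I.3). Condition on the true scores and noises, on the event of Lemma 1. This fixes the matchings and the orientation $e=(i,j)\in P$ of every edge. Define $z_e$ by $\langle\Delta,z_e\rangle=\langle\Delta^\perp,x_j-x_i\rangle$ for all $\Delta$.

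Let $\psi$ equal $0$ below $c_0$, equal $1$ above $2c_0$, and be linear in between. For a matching $\mathcal M$, put

$$Z_{\mathcal M}=\sup_\Delta\frac1{M'}\sum_{e\in\mathcal M}\big(\mathbb E\psi(\langle\Delta,z_e\rangle)-\psi(\langle\Delta,z_e\rangle)\big),$$

where $\Delta$ satisfies (I.3) and $\|\Delta^\perp\|=1$. By (F2), each expectation in the sum is at least $c_1$.

The $z_e$ in one matching are independent. Symmetrization, contraction, and (I.2) give

$$\mathbb EZ_{\mathcal M}\le\frac{C}{M'}\,c_2\sqrt{M/K}\,\big(\sqrt{M'K}+K\big)\le Cc_2\le c_1/4$$

if $c_2$ is small. The bounded differences inequality gives $\mathbb Ee^{t(Z_{\mathcal M}-\mathbb EZ_{\mathcal M})}\le e^{t^2/(8M')}$. By Jensen's inequality, the same bound holds for the average of the $Z_{\mathcal M}$ over the matchings, although they are dependent.

This average is therefore at most $c_1/2$ except with probability $e^{-cM}$. On that event, for every $\Delta$ in the supremum, at least a fraction $c_1/2$ of all edges have $\langle\Delta,z_e\rangle\ge c_0$. Decrease $c_2$ if necessary. ∎

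*Proof of Theorem 1:* Let $e_0(w)$ be the training error when the pairs are oriented by the true scores. For any other orientation, $e_0(w)\le\widehat{\mathrm{err}}(w)+\widehat{\mathrm{err}}(w^*)$. By (F1), it suffices to prove $\theta(w)\le C(e_0(w)+K/p)$.

Apply Lemma 2 with $\sigma=0$ to every $h=2^{-l}c_0$, $l\ge0$, with $h\ge C_2K/p$. Take $C_2\ge c_2^{-2}$ large, and then $N/K$ large enough that $h=c_0$ is included and $N\ge C_2K$. At most $N$ of these scales have $hp\ge N$. The total failure probability is therefore at most $\sum_h2e^{-chp}+2Ne^{-cN}\le0.01$.

Multiples of $w^*$ satisfy the theorem trivially. Normalize any other $k$-sparse vector as $w=\cos\theta\,w^*+\sin\theta\,u$. Here $u$ is a $2k$-sparse unit vector orthogonal to $w^*$, so it satisfies (I.3) at every scale.

If $\theta\ge\pi/2$, then $w$ misranks all pairs supplied for $u$ at $h=c_0$. Thus $e_0(w)\ge c$.

If $\theta<\pi/2$, then either $\sin\theta\le CK/p$, or some scale satisfies $c_0\sin\theta/2<h\le c_0\sin\theta$. The pairs supplied at that scale have $\langle w,x_i-x_j\rangle\le h-c_0\sin\theta\le0$. Thus $e_0(w)\ge c_2h\ge c\theta$. ∎

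## Appendix II
## Proof of Theorem 2

We first control the importance vector.

***Lemma 3:*** Let $\gamma=\langle\mathbb Ea,w^*\rangle$. Then $\gamma\ge c$. For every unit vector $u$, we have $|\langle\mathbb Ea,u\rangle|\le\sqrt2$ and $\mathrm{Var}\langle a,u\rangle\le C/N$. If $N\ge CK$, then with probability at least $0.99$,

$$\|a-\mathbb Ea\|_*\le C\sqrt{K/N},\qquad \|a\|_*\le C,\qquad\langle a,w^*\rangle\ge c. \tag{II.1}$$

*Proof:* Since $\xi_1-\xi_2$ is symmetric,

$$\gamma=\mathbb E\big[|s_1-s_2|\,\mathbf 1\{\sigma|\xi_1-\xi_2|<|s_1-s_2|\}\big].$$

By (I.1), $\mathbb P(|s_1-s_2|>c_0)\ge c$. By the moment bound, some interval of length $c_0$ has noise probability at least $c$, so $\mathbb P(|\xi_1-\xi_2|\le c_0)\ge c^2$. This proves $\gamma\ge c$. The bound on $\langle\mathbb Ea,u\rangle$ follows from the Cauchy–Schwarz inequality.

The vector $a$ is an average, over all maximum matchings, of means of $n\lfloor m/2\rfloor\ge N/3$ i.i.d. vectors $\mathrm{sgn}(y_i-y_j)(x_i-x_j)$. Convexity gives the variance bound. With (I.2), it also gives $\mathbb E\|a-\mathbb Ea\|_*\le C\sqrt{K/N}$ for $N\ge K$. Markov's inequality yields (II.1). ∎

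Let $M=M(\tau)$. On the event (II.1), put $\beta=1/\langle a,w^*\rangle\in[c,C]$. Then $w^\circ=\beta w^*$ is feasible for (4). If $\langle a,\Delta\rangle=0$, then

$$\gamma|\alpha|\le|\langle\mathbb Ea,\Delta^\perp\rangle|+C\sqrt{K/N}\,\|\Delta\|_{\mathcal S}. \tag{II.2}$$

Define $D(\Delta)=F(w^\circ+\Delta)-F(w^\circ)-\langle\nabla F(w^\circ),\Delta\rangle$, which is nonnegative by convexity.

***Lemma 4:*** There is $c_3>0$ such that the following holds with probability at least $0.98$ when $M\ge CK$. The event (II.1) occurs, and every $\Delta$ with $\langle a,\Delta\rangle=0$ and $\|\Delta\|_{\mathcal S}\le c_3\sqrt{M/K}\|\Delta\|$ satisfies

$$F(w^\circ+\Delta)\ge c\|\Delta\|^2,\qquad D(\Delta)\ge c\|\Delta\|^2.$$

*Proof:* Since $M\le N$, (II.2) gives $|\alpha|\le C\|\Delta^\perp\|+Cc_3\|\Delta\|$. For all small $c_3$, it follows that $\|\Delta\|\le C_3\|\Delta^\perp\|$, with $C_3$ independent of $c_3$.

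Choose a constant $c_4\le c_0$ such that $C_3c_4\le c_0/2$ and, on (II.1), $\beta c_4\le1/2$. Put $h=c_4\tau$. Since $M(h)\ge c_4M$, condition (I.3) holds at scale $h$ if $c_3C_3\le c_2\sqrt{c_4}$.

Lemma 2 therefore supplies at least $c\tau p$ pairs. For each of them, the argument of the hinge at $w^\circ$ is $\tau-\beta(s_i-s_j)\ge\tau/2$. Passing to $w^\circ+\Delta$ increases this argument by

$$v=-\langle\Delta,x_i-x_j\rangle\ge c_0\|\Delta^\perp\|-|\alpha|h\ge c_0\|\Delta^\perp\|/2 .$$

Such a pair contributes at least $v^2/(2\tau p)$ to both $F(w^\circ+\Delta)$ and $D(\Delta)$. All other contributions are nonnegative. ∎

*Proof of Theorem 2:* Constants in this proof may depend on $\kappa$. Work on the event of Lemma 4, and let $\Delta=\hat w-w^\circ$. Optimality of $\hat w$ and sparsity of $w^\circ$ give

$$F(\hat w)-F(w^\circ)+\lambda\|\Delta\|_1\le2\lambda\sqrt k\|\Delta\|_2 . \tag{II.3}$$

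Splitting the entries of $\Delta$, in decreasing order of magnitude, into blocks of size $k$ gives

$$\|\Delta\|_{\mathcal S}\le C\big(\|\Delta\|_2+\|\Delta\|_1/\sqrt k\big). \tag{II.4}$$

For $(i,j)\in P$, let $r_{ij}=(\tau-\beta(s_i-s_j))_+$. If $r_{ij}>0$, then $-\sigma|\xi_i-\xi_j|<s_i-s_j<\tau/\beta$. Since $\sigma\le\tau$, both $r_{ij}$ and $|s_i-s_j|$ are then at most

$$R_{ij}=C\tau\omega_{ij}\mathbf 1\{|s_i-s_j|\le C\tau\omega_{ij}\},\qquad\omega_{ij}=1+|\xi_i|+|\xi_j|.$$

The scores have bounded density and the noise has a bounded fourth moment. Hence $\mathbb ER_{ij}^2\le C\tau^3$, and $\mathbb ER_{ij}R_{il}\le C\tau^4$ for distinct $i,j,l$. By Markov's inequality, with probability at least $0.98$,

$$\frac1{\tau p}\sum_PR_{ij}^2\le C\tau^2,\qquad \sum_i\Big(\frac1{\tau p}\sum_jR_{ij}\Big)^2\le C\Big(\frac\tau p+\frac{\tau^2}N\Big)\le\frac{C\tau^2}M. \tag{II.5}$$

The inner sum runs over the other documents in the list of $i$. We choose $A\ge1$ below, and then take $M/K$ large. In particular, $\lambda\sqrt k\le\tau$.

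*Part 1.* By (II.5), $F(w^\circ)\le C\tau^2$. Then (II.3) and (II.4) give

$$\|\Delta\|_{\mathcal S}\le C\|\Delta\|+C\tau\sqrt{M/K}.$$

Hence either $\|\Delta\|\le C\tau$, or Lemma 4 applies. In the second case, (II.3) gives $c\|\Delta\|^2\le C\tau^2+C\tau\|\Delta\|$. Thus $\|\Delta\|\le C\tau$ in both cases.

*Part 2.* Write $\nabla F(w^\circ)=\sum_ig_ix_i$. The coefficients $g_i$ depend only on the true scores and noises. By (II.5), $\|g\|_2\le C\tau/\sqrt M$ and $|\langle\nabla F(w^\circ),w^*\rangle|\le C\tau^2$.

For Gaussian features, the vectors $\tilde x_i=x_i-s_i\Sigma w^*$ are centered Gaussian and independent of the true scores and noises. They satisfy $\langle\Delta,\tilde x_i\rangle=\langle\Delta^\perp,x_i\rangle$. The net bound gives $\|\sum_ig_i\tilde x_i\|_*\le C\|g\|_2\sqrt K$ with probability at least $0.99$.

Independence also gives $\langle\mathbb Ea,\Delta^\perp\rangle=0$. By (II.2), $|\alpha|\le C\sqrt{K/N}\|\Delta\|_{\mathcal S}$. Combining these bounds with (II.4),

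$$|\langle\nabla F(w^\circ),\Delta\rangle|\le C\tau\sqrt{K/M}\,\|\Delta\|_{\mathcal S}\le\frac\lambda2\big(\sqrt k\|\Delta\|_2+\|\Delta\|_1\big)$$

if $A$ is large. Now (II.3) yields

$$D(\Delta)+\frac\lambda2\|\Delta\|_1\le\frac52\lambda\sqrt k\|\Delta\|_2 .$$

Thus $\|\Delta\|_{\mathcal S}\le C\|\Delta\|$, and Lemma 4 applies. It gives $\|\Delta\|\le C\lambda\sqrt k\le C\tau\sqrt{K/M}$.

*Truncation.* The vector $\hat w_k$ is a nearest $k$-sparse vector to $\hat w$, so $\|\hat w_k-w^\circ\|_2\le2\|\Delta\|_2$. The error bounds follow from (F1) and $\beta\ge c$. Any unselected feature $j$ satisfies $\beta|w_j^*|\le2\|\Delta\|_2$, which proves the last claim. ∎

## Appendix III
## Proof of Theorem 3

Let $Q_w$ be the law of $(X,P)$ when the true ranker is $w$. Both directions use the following bound, which shows that essentially only near ties carry information about a small change of $w$.

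***Lemma 5:*** If $\sigma>0$, $\|w\|=1$, and $\delta=\|w'-w\|\le c\sigma$, then

$$\mathrm{KL}(Q_{w'}\,\|\,Q_w)\le CM(\sigma)\,\delta^2/\sigma^2 .$$

*Proof:* Let $\varphi$ be the noise density. Put

$$\chi(r)=r\log r-r+1,\qquad G_b(z)=\varphi(z)\,\chi\big(\varphi(z-b)/\varphi(z)\big).$$

Then $G_b\ge0$, and $\int G_b$ is the divergence caused by shifting the noise by $b$. We use the elementary bounds

$$\frac{(r-1)^2}{2\max\{r,1\}}\le\chi(r)\le\min\Big\{(r-1)^2,\ \tfrac12\max\{r,1\}\log^2r\Big\}. \tag{III.1}$$

The log-likelihood ratio is $bz-b^2/2$ for Gaussian noise and $b-(e^b-1)e^{-z}$ for Gumbel noise. In both cases, (III.1) gives $\int(1+|z|)G_b(z)\,dz\le Cb^2e^{3|b|}$.

In this proof, let $s_i=\langle w,x_i\rangle$ and $b_i=\langle w'-w,x_i\rangle/\sigma$. Exponential tails and $\delta\le c\sigma$ give

$$\mathbb E\int(1+|z|)G_{b_i}(z)\,dz\le C\delta^2/\sigma^2. \tag{III.2}$$

Revealing every $y_i$ proves the bound $CN\delta^2/\sigma^2$. It remains to gain a factor $m\sigma$.

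Fix $X$ and a constant $z_0$ with $\mathbb P(|\xi_1|<z_0)\ge1/2$. Let $g_i$ be half the distance from $s_i$ to the nearest other score in its list. Put $J_i=(s_i-g_i,s_i+g_i)$ if $g_i\ge\sigma z_0$, and $J_i=\emptyset$ otherwise. These intervals are disjoint within a list. Reveal the judged scores in two rounds.

1. Reveal $y_i$ if $y_i\notin J_i$.
2. Reveal a remaining $y_i$ if another judged score from its list lies in $J_i$.

The first round determines which scores are revealed in the second. Together the rounds determine $P$, because each unrevealed score is alone in its interval. By data processing and the chain rule, it suffices to bound the divergence of each round.

*First round.* Let $O_i=\{z:s_i+\sigma z\notin J_i\}$. Let $q$ and $q'$ be the probabilities of $y_i\notin J_i$ under $w$ and $w'$. Document $i$ contributes $\int_{O_i}G_{b_i}$ and, if $J_i\ne\emptyset$, the further term

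$$(1-q)\chi\Big(\frac{1-q'}{1-q}\Big)\le2(q-q')^2\le4q\chi(q'/q)\le4\int_{O_i}G_{b_i}.$$

Here we used $q\le1/2$, (III.1), and Jensen's inequality. If $z\in O_i$, then $g_i\le\sigma(|z|+z_0)$. Given $x_i$, this has probability at most $Cm\sigma(1+|z|)$. By (III.2), the expected contribution of document $i$ is at most $Cm\sigma\delta^2/\sigma^2$.

*Second round.* Let $A_i$ be the event that another judged score from the list lies in $J_i$. Given $X$, it is independent of $y_i$. The unrevealed scores remain independent after the first round. By the chain rule for $y_i$, document $i$ therefore contributes at most $\mathbb P_{w'}(A_i\mid X)\int G_{b_i}$.

Under $w'$, the event $y_j\in J_i$ implies $|s_j-s_i|\le2\sigma(|b_j|+|\xi_j|)$. Also $|b_j|\le|s_j|+|t_j|$, where $t_j$ is the projection of $x_j$ on a fixed unit vector orthogonal to $w$. Apply (I.1) on the shells $l-1\le|s_j|+|t_j|<l$. Given $x_i$, the probability of $y_j\in J_i$ is at most

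$$C\sum_{l\ge1}e^{-c_0l}\,l\,\sigma\,(l+\mathbb E|\xi_j|)\le C\sigma.$$

Thus $\mathbb P_{w'}(A_i\mid x_i)\le Cm\sigma$. The expected contribution is again at most $Cm\sigma\delta^2/\sigma^2$. Sum over $i$ and use $Nm\le4p$. ∎

### A. Necessity

Let $\Sigma=I$, and suppose that an $\epsilon$-accurate learner exists. By (F1), when it succeeds, its normalized output is within $C\epsilon$ of $w^*$.

We first show $N>k/2$. Otherwise, draw $w^*$ uniformly from the unit sphere of the first $k$ coordinates. Its projection on the kernel of $X$ in that subspace has mean squared length at least $1/2$. The length is therefore at least $1/2$ with probability at least $1/3$. Reversing this projection preserves the prior and the law of the data. The learner must then fail with probability at least $1/6$, a contradiction.

Next, by the sparse Varshamov–Gilbert bound (see [24]), there is a set $U$ of $(k-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $c$ and $|U|\ge\max\{4,e^{cK}\}$. Draw $u$ uniformly from $U$ and put

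$$w^*=\sqrt{1-\delta^2}\,e_1+\delta u,\qquad\delta=B\epsilon\le1/2.$$

For a large constant $B$, a successful output identifies $u$. Fano's inequality shows that the mutual information $\mathcal I$ between $u$ and the data is at least $cK$. It remains to prove

$$\mathcal I\le CN\log(1+\Gamma). \tag{III.3}$$

*Case $\delta\le c\sigma$.* Lemma 5 with $w=e_1$ gives $\mathcal I\le CM(\sigma)\delta^2/\sigma^2\le CN\Gamma$. Here $\Gamma\le1$, so (III.3) follows.

*Case $\delta>c\sigma$.* Now $\Gamma\ge c\min\{m\delta,\delta/\sigma\}$. It suffices to bound $\mathcal I$ by both $CN\log(1+\delta/\sigma)$ and $CN\log(1+m\delta)$.

For the first bound, we may assume $\sigma>0$. Reveal all $y_i$. Each contributes at most the differential entropy of $\delta\langle u,x_i\rangle+\sigma\xi_i$ minus that of $\sigma\xi_i$. The Gaussian maximum entropy bound shows that this is at most $C+\frac12\log(1+\delta^2/\sigma^2)\le C\log(1+\delta/\sigma)$.

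For the second bound, use $\mathcal I\le H(P\mid X,\xi)$, where $H$ denotes Shannon entropy. Compare $P$ with the reference order of $y_i^0=\sqrt{1-\delta^2}x_{i1}+\sigma\xi_i$, which is determined by $(X,\xi)$.

For a given pair, put $W=y_i^0-y_j^0$ and $V=\langle u,x_i-x_j\rangle$. By (I.1), their joint density at $(t,v)$ is at most $Ce^{-c|v|}$. The two orders disagree on this pair only if $|W|\le\delta|V|$. Let $q(t)$ be the probability of disagreement given $W=t$, and let $f_W\le C$ be the density of $W$. Then

$$f_W(t)q(t)\le Ce^{-c|t|/\delta}.$$

In particular, disagreement has probability at most $C\delta$. The binary entropy of $q$ is at most $2\sqrt q$. The disagreement indicator therefore has conditional entropy at most $2\int f_W\sqrt q\le C\delta$. Summing over pairs gives $\mathcal I\le Cp\delta$, which suffices when $m\delta\le1$.

When $m\delta>1$, encode $P$ by its inversion table. This records, for each document, how many documents lie below it in the reference order and above it in $P$. Each entry is a nonnegative integer of mean at most $Cm\delta$, so its entropy is at most $1+\log(1+Cm\delta)$. This proves (III.3) and part 2.

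### B. Sufficiency

We need two further learners. The first reaches accuracies below the noise level.

***Lemma 6:*** If $M=M(\sigma)\ge CK$, then some learner with $k$-sparse output has error at most $C\sigma\sqrt{K/M}$ with probability at least $0.9$.

*Proof:* Let $w_0$ minimize $\widehat{\mathrm{err}}$ over $k$-sparse unit vectors. The scores have bounded density, so $\mathbb E\,\widehat{\mathrm{err}}(w^*)\le C\sigma$. Whenever $N\ge CK$, Theorem 1 thus gives, with probability at least $0.98$,

$$\mathrm{err}(w_0)\le C(\sigma+K/p). \tag{III.4}$$

Here $K/p\le\sigma$, so $\|w_0-w^*\|\le B_1\sigma$ for a constant $B_1\ge1$.

Put $\delta=\sigma\sqrt{K/M}$. On each support of size $k$, choose a maximal $\delta$-separated set of unit vectors, and let $\mathcal N$ be their union. Call $w\in\mathcal N$ a *candidate* if $\|w-w_0\|\le2B_1\sigma$ and $\langle a,w\rangle\ge0$. The learner returns a candidate maximizing the likelihood $\mathcal L(w)=Q_w(P\mid X)$.

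On the events (II.1) and (III.4), a nearest net point $\bar w$ to $w^*$ is a candidate. Moreover, every candidate satisfies

$$\|w-w^*\|\le3B_1\sigma,\qquad\|w+w^*\|\ge c. \tag{III.5}$$

The second inequality holds because $c\le\langle a,w+w^*\rangle\le C\|w+w^*\|$.

By Lemma 5, $\mathrm{KL}(Q_{w^*}\|Q_{\bar w})\le CK$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. Hence, for a constant $B_2$, with probability at least $0.99$,

$$\mathcal L(\bar w)\ge e^{-B_2K}\mathcal L(w^*).$$

Let $\mathcal G$ be the event of Lemma 1 at $h=c_0\sigma$. It has probability at least $0.99$. Use one of its matchings. Fix a unit vector $w$ satisfying (III.5), and put $\Delta=w-w^*$ and $r=\|\Delta\|$. Then $\|\Delta^\perp\|=r\|w+w^*\|/2\ge cr$.

Given $X$, the comparisons on the matching are independent. Under $w$, document $i$ is placed above $j$ with probability $\Psi(\langle w,x_i-x_j\rangle/\sigma)$, where $\Psi$ is a normal or logistic distribution function.

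On an edge, $|s_i-s_j|\le\sigma$. Apply (F2) with the orientation for which $\alpha(s_j-s_i)\ge0$. Given the true scores, it shows that $|\langle\Delta,x_i-x_j\rangle|\ge cr$ with probability at least $c_1$. The comparison probabilities under $w$ and $w^*$ then differ by at least $cr/\sigma$, since $r\le3B_1\sigma$. Their Hellinger affinity is then at most $1-cr^2/\sigma^2$.

Discarding the other comparisons can only increase affinity, and the edges are independent given the true scores. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sqrt{\mathcal L(w)/\mathcal L(w^*)}\Big]\le e^{-cMr^2/\sigma^2}=e^{-cKr^2/\delta^2}.$$

At most $e^K(C2^l)^k$ net points have $2^l\delta\le r<2^{l+1}\delta$. Consider the event that $\mathcal G$ occurs and some net point satisfying (III.5) has $r\ge2^{l_0}\delta$ and $\mathcal L(w)\ge e^{-B_2K}\mathcal L(w^*)$. By Markov's inequality, its probability is at most

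$$\sum_{l\ge l_0}e^K(C2^l)^ke^{B_2K/2}e^{-cK4^l}\le0.01$$

for a large constant $l_0$. The output is thus within $2^{l_0}\delta$ of $w^*$, and (F1) completes the proof. ∎

The second learner can work with fewer than $K$ documents. It relies on the fact that the order determines the scores to precision $1/m$, up to a bounded number of bits per document.

***Lemma 7:*** Let $\eta=\max\{\sigma,1/m\}$, $\epsilon\le1$, and $\Lambda=\epsilon/\eta$. There is a constant $B_3\ge2$ such that, if $\Lambda\ge B_3$ and $N\ge C(k+K/\log\Lambda)$, then an $\epsilon$-accurate learner with $k$-sparse output exists.

*Proof:* For a large constant $B$, define

$$\mathcal V=\{v\in m^{-1}\mathbb Z^N:\ \|v\|_1\le BN,\ \ v_i\ge v_j\text{ for all }(i,j)\in P\}.$$

Call a $k$-sparse unit vector $w$ *admissible* if $\langle a,w\rangle\ge0$ and $Xw$ is within $\ell_1$ distance $B\eta N$ of $\mathcal V$. The learner returns any admissible vector.

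Round the $y_i$ down to multiples of $1/m$. Markov's inequality and the variance bound in Lemma 3 show that, with probability at least $0.97$, $w^*$ is admissible and $\langle a,w^*\rangle\ge c$.

To count $\mathcal V$, add $0,1,\dots,m-1$ to the entries of $mv$ in each list, from bottom to top. The entries within each list become distinct. Permuting them gives $(m!)^n$ integer vectors of $\ell_1$ norm at most $(B+1)mN$. Different $v$ give disjoint families. Hence

$$|\mathcal V|\le(Cm)^N/(m!)^n\le C^N.$$

Fix a unit vector $w\ne\pm w^*$ at angle $\theta$, and condition on the true scores and noises. This fixes $\mathcal V$. Let $f_S$ be the density of $s_i$. By (I.1), the conditional density of $Xw$ is at most

$$\prod_i\frac{C_0e^{-c_0|s_i|}}{f_S(s_i)\sin\theta}.$$

This bound has expectation at most $(C/\sin\theta)^N$. An $\ell_1$ ball of radius $2B\eta N$ has volume at most $(C\eta)^N$. Therefore

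$$\mathbb P\big(Xw\text{ is within $\ell_1$ distance }2B\eta N\text{ of }\mathcal V\big)\le(C\eta/\sin\theta)^N. \tag{III.6}$$

By exponential tails and the net for $\mathcal S$, with probability at least $0.99$ we have $\|Xu\|_1\le LN$ for all $u\in\mathcal S$. Here $L=C(1+K/N)\le C\log\Lambda$.

For $r=2^l\eta\sqrt\Lambda$, $l\ge0$, consider the $k$-sparse unit vectors with $r<\sin\theta\le2r$. They lie within $Cr$ of $\pm w^*$. Cover this set, support by support, by an $(\eta/L)$-net of its own points. The net has size at most $e^K(CLr/\eta)^k$. If the set contains an admissible vector, then the event in (III.6) holds at a net point.

For large $B_3$, our assumptions give $e^K\le(r/\eta)^{N/8}$, $(CLr/\eta)^k\le(r/\eta)^{N/8}$, and $C\eta/r\le(\eta/r)^{1/2}$. The union bound over all nets is thus at most $\sum_r(\eta/r)^{N/4}\le0.01$. Outside these events, every admissible vector has $\sin\theta\le\eta\sqrt\Lambda=\epsilon/\sqrt\Lambda$.

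If such a vector had $\theta>\pi/2$, then (3) would give

$$c\le\langle a,w+w^*\rangle\le2L\|w+w^*\|\le C\log\Lambda/\sqrt\Lambda .$$

This is impossible for large $B_3$. Hence $\mathrm{err}(w)\le C\epsilon/\sqrt\Lambda\le\epsilon$. ∎

*Proof of part 1:* Suppose that $N\ge C'N^*$, with $C'$ large.

If $\Lambda\ge B_3$, then $\Gamma\le\Lambda^2$, so $\log(1+\Gamma)\le3\log\Lambda$. Lemma 7 applies.

Otherwise $\Gamma\le B_3^2$. Since $N\ge C'K/\Gamma$, we have $N\ge C'K/B_3^2$ and

$$\frac Kp\le\frac{4\epsilon}{C'},\qquad\frac{\sigma K}p\le\frac{4\epsilon^2}{C'},\qquad\frac{\sigma^2K}N\le\frac{\epsilon^2}{C'} .$$

If $\sigma p/K$ is below the constant required in Lemma 6, then (III.4) gives $\mathrm{err}(w_0)\le CK/p\le\epsilon$. If not, Lemma 6 gives error at most $C\sigma\sqrt{K/M(\sigma)}\le\epsilon$. This completes the proof of Theorem 3. ∎
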